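# Degrees of freedom for estimated factors under correlated noise, uniformly across the phase transition

Claude

*Autonomous unpublished manuscript*

**Abstract.** When estimated latent factors are added to a multivariate regression, testing a single response requires the degrees of freedom that the factors consume in that direction. Perry and Pillai derived a formula for white noise, proportional dimensions and distinct factors above the phase transition, under an additional assumption on the estimates. We prove a formula for correlated Gaussian noise that needs no such assumption. The factors may be weak, critical, tied or arbitrarily strong, their number may be overestimated, and the number of responses may be polynomially larger than the sample size $n$. The error rate is $n^{-1}$ for separated factors and $n^{-1/3}$ at the transition, up to a factor $n^\varepsilon$, and the latter rate is attained. This settles Perry and Pillai's conjecture for weak factors. It also shows that the corrected test statistic follows a $t$ distribution to second order.

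## 1. Introduction

A gene expression study typically records thousands of responses on a few dozen subjects. The AGEMAP data analyzed by Perry and Pillai [17] have about 18,000 responses on 39 mice, and the question is which responses change with age. Unmeasured attributes of the mice move many responses at once, so one adds latent factors to the regression and estimates them from the residuals. The fitted factors absorb some noise and miss some signal. Both effects bias the variance estimate on which each test depends.

### 1.1. The problem

Observed covariates can be removed by orthogonal changes of basis [17, Theorem 2.1]. What remains is the $n\times m$ matrix
$$Y=\sqrt n\,UDV^\top+E .$$
Here $U$ and $V=[v_1\cdots v_r]$ have orthonormal columns, $D^2=\operatorname{diag}(\mu_1\ge\dots\ge\mu_r>0)$, and the rows of $E$ are independent $\mathcal N(0,\Sigma)$ vectors. We set $\mu_k=0$ for $k>r$.

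Fix a unit test direction $s\in\mathbb R^m$. Let $\hat Y_k$ consist of the first $k$ terms of the singular value decomposition of $Y$, and put $\mathrm{RSS}_k=\|(Y-\hat Y_k)s\|^2$. The degrees of freedom of a fit with $\hat r$ factors are
$$\mathrm{df}(s)=n-\frac{\mathbb E\,\mathrm{RSS}_{\hat r}}{s^\top\Sigma s}.$$

### 1.2. Previous work

The classical allocations of Gollob [12] and Mandel [14] do not depend on $s$. The main theorem of [17], Theorem 3.4, gives a directional formula with remainder $o(n^{-1/2}+n^{1/2}\|V^\top s\|^2)$. It assumes $\Sigma=I$, a convergent ratio $n/m$, and fixed distinct strengths above the threshold $\sqrt{m/n}$.

That theorem also uses an Assumption A1, which asks the sample eigenvalues to be within $o(n^{-1/2})$ of their limits in $L^1$. This is incompatible with their nondegenerate fluctuations of order $n^{-1/2}$. The same paper conjectures a formula at and below the threshold, and leaves open both general $\Sigma$ and the distribution of the test statistic.

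Several results in random matrix theory bear on these questions.

- The transition was found by Baik, Ben Arous and Péché [1]. For additive signals, limits, rates and fluctuations of the outlying singular vectors are given in [4, 7, 2].
- Bloemendal et al. [5] and Ding and Yang [10] bound eigenvector projections for spiked covariance matrices, including near the threshold. In typical directions these bounds are as large as the quantity we need. The limit laws in [5] assume white noise and exclude the critical window. Critical overlaps for deformed Hermitian ensembles are studied in [3].
- The closest results are due to Ding, Li and Yang [8]. They find the limiting distribution of non-outlying eigenvectors for general covariance, when $m\asymp n$ and the spikes are bounded, distinct and a fixed distance above the threshold. The first term of (2.1) below corresponds to their limiting variance. Seo [18] obtains first-order outlier limits for $m\gg n$ under similar restrictions on the spikes.
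- Stein's identity gives the total degrees of freedom of spectral estimators [6, 15]. That is a different quantity, but we use the same derivative formulas.

### 1.3. Our contribution

Theorem 3.1 gives one formula for $\mathrm{df}(s)$, with an explicit error, for general $\Sigma$ and all signal strengths. In the setting of [17] it removes Assumption A1 and reduces the remainder to $O\{n^\varepsilon(n^{-1}+\|V^\top s\|^2)\}$.

The conjectured formula holds with a remainder smaller than that of [17] when the strengths stay away from the threshold. At the threshold it holds with a larger remainder, which we show is necessary.

Outlying factors are handled by a contour integral, as in [5], combined with Gaussian integration by parts. The main difficulty is a fit that cuts the spectrum inside the noise edge, where the reciprocal of an eigenvalue gap appears. We sum the integration by parts identity over all directions. The singular terms then have a common sign, and the summed identity supplies the gap estimate needed for a single direction.

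Section 2 gives the assumptions and normalizes the model. Section 3 proves the main theorem and its consequences, Section 4 treats the test statistic, and Section 5 concludes. Supporting lemmas are proved in the Appendix.

## 2. Reduction to a Normalized Model

Define
$$\varphi(\kappa)=\kappa+\frac\kappa n\operatorname{tr}\Sigma(\kappa-\Sigma)^{-1},\qquad\text{so that}\qquad \varphi'(\kappa)=1-\frac1n\operatorname{tr}\Sigma^2(\kappa-\Sigma)^{-2}.$$
The threshold $\kappa_*$ is the unique zero of $\varphi'$ in $(\|\Sigma\|,\infty)$. Let $K=\Sigma+VD^2V^\top$ have eigenvalues $\kappa_1\ge\kappa_2\ge\cdots$ and orthonormal eigenvectors $w_k$. With $\bar\kappa_k=\max(\kappa_k,\kappa_*)$, set
$$h_k=\bar\kappa_k^2\,s^\top\Sigma(\bar\kappa_k-\Sigma)^{-2}s+n\bar\kappa_k\varphi'(\bar\kappa_k)(w_k^\top s)^2, \tag{2.1}$$
$$\overline{\mathrm{df}}(s)=\frac{\sum_{k\le\hat r}h_k-n\|DV^\top s\|^2}{s^\top\Sigma s}. \tag{2.2}$$
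The error will depend on
$$d=\min\Big\{1,\frac{\bar\kappa_{\hat r}-\bar\kappa_{\hat r+1}}{\kappa_*}\Big\},\qquad \alpha=\sup_{j\ge0}\big\|V^\top(\Sigma/\|\Sigma\|)^js\big\|,\qquad \omega=1+m\alpha^2 .$$
If $s$ is an eigenvector of $\Sigma$, then $\alpha=\|V^\top s\|$. In that case $\omega$ is bounded for loadings of the typical size $m^{-1/2}$.

**Assumption A.** For a fixed $\tau\in(0,1)$:

1. $r\le1/\tau$, $\ 1\le\hat r\le1/\tau$ and $m\le n^{1/\tau}$;
2. $\Sigma\succeq\tau\|\Sigma\|I$ and $\|\Sigma\|\le(1-\tau)\kappa_*$;
3. $\bar\kappa_{\hat r+1}-\kappa_*\le d\kappa_*/\tau$.

The second inequality in condition 2 is the usual regularity of the upper spectral edge [11, 13]. It follows from the first when $m/n$ is large enough.

Condition 3 is automatic if $\kappa_{\hat r+1}\le\kappa_*$. In particular, **when $\hat r\ge r$ there is no condition on the signal strengths.** Condition 3 also permits omitting a bounded factor above the threshold, provided a fixed gap separates it from the fitted factors.

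Rescaling $Y$ changes none of $\mathrm{df}$, $\overline{\mathrm{df}}$, $d$ or $\omega$. In all proofs we therefore take $\kappa_*=1$. Write $\beta=\|\Sigma\|$, $\lambda_+=\varphi(1)$ and $J_*=(I-\Sigma)^{-1}$. From $\varphi'(1)=0$ we get
$$\beta\asymp\sqrt{n/m},\qquad \lambda_+=n^{-1}\operatorname{tr}\Sigma J_*^2\asymp\beta^{-1},\qquad n\alpha^2\le C\beta^2\omega. \tag{2.3}$$
Also $\varphi(\kappa)-\lambda_+\asymp(\kappa-1)^2$ for $1\le\kappa\le C$. Constants never depend on $U,D,V$ or $s$, and $n$ is assumed large.

Call $b$ *admissible* if $b=\sum_jc_j(\Sigma/\beta)^js$ for deterministic complex $c_j$ with $\sum|c_j|\le C$. Then $\|b\|\le C$ and $\|V^\top b\|\le C\alpha$. Admissibility is preserved by $\Sigma/\beta$, and by $(I-u\Sigma)^{-1}$ for $|u|\le1$.

Put $L=UDV^\top$, $N=E/\sqrt n$ and $X=L+N$. Let $W=XX^\top$ have eigenvalues $\hat\mu_1\ge\dots\ge\hat\mu_n$ and eigenvectors $\hat u_l$. Define
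$$R(z)=(z-W)^{-1},\qquad Q(z)=I+X^\top R(z)X,\qquad \hat g(z)=n^{-1}\operatorname{tr}R(z).$$
Let $W_0,R_0,Q_0,\hat g_0$ be the same objects with $N$ in place of $X$.

Let $g(z)=\int(z-x)^{-1}\varrho(dx)$ be the transform of the Marchenko–Pastur law $\varrho$ associated with $\Sigma$. It satisfies $z=\varphi(1/g)$. Set
$$J=(I-g\Sigma)^{-1},\qquad \Delta=|z-\lambda_+|,\qquad \Psi=n^{-1/2}\Delta^{-1/4}.$$
For a large constant $C_0$ and any fixed $\delta>0$, let $\mathcal Z$ consist of those $z$ with $n^{-2/3+\delta}\le\Delta\le1/\delta$ for which either $\operatorname{Re}z\ge\lambda_+$ or $\operatorname{dist}(z,[\lambda_+-C_0,\lambda_+])\ge1$.

**Lemma 2.1.** *We have $g(\varphi(\kappa))=1/\kappa$ for $\kappa\ge1$. On $\mathcal Z$,*
$$c\le|g|\le1,\qquad|\operatorname{Im}g|\asymp|\operatorname{Im}z|\Delta^{-1/2},\qquad|g'|\le C\Delta^{-1/2},\qquad|g-1|\le C\Delta^{1/2}.$$

An event has *overwhelming probability* if its complement has probability $O(n^{-A})$ for every $A$. We write $\xi\prec B$ if, for every $\varepsilon>0$, $|\xi|\le n^\varepsilon B$ with overwhelming probability.

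The next lemma is a Gaussian form of known local laws [13, 9]. We include a proof because we need it uniformly in the aspect ratio.

**Lemma 2.2.** *With overwhelming probability, all eigenvalues of $W$ and $W_0$ exceed $\lambda_+-C_0$. For fixed $k$, $\lambda_k(W_0)-\lambda_+\prec n^{-2/3}$. Uniformly over $z\in\mathcal Z$ and deterministic unit vectors $x,x',b,b'$,*
$$\hat g_0-g\prec\frac1{n\Delta},\quad x^\top(R_0-g)x'\prec\Psi,\quad x^\top R_0Nb\prec\beta^{1/2}\Psi,\quad b^\top(Q_0-J)b'\prec\beta\Psi .$$

## 3. Degrees of Freedom

**Theorem 3.1.** *Let Assumption A hold. For every $\varepsilon>0$, every $n\ge n_0(\tau,\varepsilon)$ and every unit vector $s$,*
$$\big|\mathrm{df}(s)-\overline{\mathrm{df}}(s)\big|\le n^\varepsilon\sqrt{\frac nm}\;\frac{\omega}{n^{1/3}+nd^2}.$$

The proof treats outlying factors and edge factors separately. Fix a small $\varepsilon>0$, put $\eta_0=n^{-2/3+\varepsilon}$, and choose a dividing point $\kappa_0>1$ as follows.

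*Case I: $d\ge\sqrt{\eta_0}$.* Take $\kappa_0=\bar\kappa_{\hat r+1}+d/2$.

*Case II: $d<\sqrt{\eta_0}$.* At most $r$ eigenvalues of $K$ exceed $\beta$. Hence one of the points $1+(3/\tau+2j)\sqrt{\eta_0}$, $0\le j\le r$, is at distance at least $\sqrt{\eta_0}$ from $\operatorname{spec}K$. Take it as $\kappa_0$.

Let $k_0=\#\{k\ge1:\kappa_k>\kappa_0\}$, $x_0=\varphi(\kappa_0)$ and $\Delta_0=x_0-\lambda_+$. By condition 3, $k_0=\hat r$ in Case I and $k_0<\hat r$ in Case II. In both cases
$$\Delta_0\asymp d^2+\eta_0,\qquad \operatorname{dist}(\kappa_0,\operatorname{spec}K)\ge c\sqrt{\Delta_0}. \tag{3.1}$$

Let $\Gamma$ be the positively oriented polygon with vertices $x_0$, $x_0+2\pm2i$ and $\lambda_+-C_0-2\pm2i$. Let $\mathcal N\subset\mathcal Z$ consist of the point $z_0=\lambda_++i\eta_0$ and the discs of radius $c\Delta(z)$ about the points $z\in\Gamma$, with $c$ small.

Introduce the block matrices
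$$\mathcal G=\begin{pmatrix}zI&-X\\-X^\top&I\end{pmatrix}^{-1}=\begin{pmatrix}R&RX\\X^\top R&Q\end{pmatrix},\qquad \mathcal D=\begin{pmatrix}0&D\\D&0\end{pmatrix},$$
together with $\mathcal U=\operatorname{diag}(U,V)$, $\Pi_0=\operatorname{diag}(gI,J)$ and the noise version $\mathcal G_0$ of $\mathcal G$. Set
$$S=(\mathcal D^{-1}-\mathcal U^\top\Pi_0\,\mathcal U)^{-1},\qquad \Xi=\mathcal U^\top(\mathcal G_0-\Pi_0)\mathcal U,\qquad \hat S=(S^{-1}-\Xi)^{-1}.$$
Woodbury's formula gives
$$\mathcal G=\mathcal G_0+\mathcal G_0\mathcal U\hat S\mathcal U^\top\mathcal G_0,\qquad \mathcal G\mathcal U\mathcal D=\mathcal G_0\mathcal U\hat S,\qquad DU^\top RUD=\hat S_{22}. \tag{3.2}$$

**Lemma 3.2.** *With overwhelming probability, $W$ has no eigenvalue in $\mathcal N$, and $\|S\|+\|\hat S\|\le C\Delta^{-1/2}$ on $\mathcal N$. For $z\in\mathcal N$ and admissible $b,b'$,*
$$\hat g-g\prec\frac1{n\Delta},\qquad |b^\top(Q-Q_0)b'|+|(Xb)^\top RLb'|\prec\frac{\beta\omega}{n\Delta}.$$

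Let $\mathcal E$ be the event on which Lemmas 2.2 and 3.2 hold with the factor $n^{\varepsilon/2}$, for all $z\in\mathcal N$ and all deterministic vectors used below. These vectors form polynomially many Lipschitz families indexed by $z$, so a net argument shows that $\mathcal E$ has overwhelming probability.

Write $\mathbb E'\xi=\mathbb E(\xi1_{\mathcal E})$. The symbol $\tilde O(B)$ denotes a quantity bounded on $\mathcal E$ by $Cn^{C'\varepsilon}B$, with $C'$ absolute. *Negligible* means $O(n^{-A})$ for every $A$.

### 3.1. The Signal Case

**Proposition 3.3.** *On $\mathcal E$, exactly $k_0$ eigenvalues of $W$ exceed $x_0$, and $\mathrm{RSS}_{k_0}=\|Es\|^2+\tilde O(\beta\omega)$. Moreover,*
$$\mathbb E'\big(\|Es\|^2-\mathrm{RSS}_{k_0}\big)=\sum_{k\le k_0}h_k-n\|DV^\top s\|^2+\tilde O\Big(\frac{\beta^2\omega}{n\Delta_0}\Big).$$

*Proof.* **Integration by parts.** Take bounded deterministic $b,b',b''$, and put
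$$a=J(z)b,\qquad t=X\Sigma a,\qquad y=Xb'+Lb'',\qquad H(\zeta)=a^\top\Sigma b'+t^\top R(\zeta)y. \tag{3.3}$$
Let $\partial_i$ differentiate in $X$ along $e_i(\Sigma a)^\top$. Then $\partial_iW=e_it^\top+te_i^\top$, and Stein's identity gives
$$\mathbb E(Na)^\top Ry=\frac1n\,\mathbb E\sum_i\partial_i(Ry)_i=\mathbb E\{\hat gH(z)-n^{-1}H'(z)\}.$$
Since $Na=Xb-La+gt$, this reads
$$\mathbb E(Xb-La)^\top Ry=g\,a^\top\Sigma b'+\mathbb E\{(\hat g-g)H(z)-n^{-1}H'(z)\}. \tag{3.4}$$

For $|\operatorname{Im}z|\ge n^{-A}$, writing $L=X-N$ bounds every term by a power of $n$ times $(1+\|N\|)^2$, uniformly in $D$. So $\mathbb E$ may be replaced by $\mathbb E'$ with negligible error. On $\mathcal E$ all terms have Lipschitz constants bounded by a fixed power of $n$. Taking $A$ large therefore extends the resulting estimates to all of $\Gamma$.

**Bias of the noise resolvent.** Apply (3.4) with $L=0$. Then $|H|\le C\beta$, and $|H'|\le C\beta/\Delta$ by Cauchy's estimate. Hence
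$$\mathbb E'\,b^\top(Q_0-J)b'=\tilde O\big(\beta/(n\Delta)\big). \tag{3.5}$$
By symmetry, $\mathbb ER_0=(\mathbb E\hat g_0)I$ and $\mathbb ER_0N=0$. Thus $\mathbb E'\Xi=\tilde O(1/(n\Delta))$, while $\Xi=\tilde O(\Psi)$ and $\|S\Xi\|=o(1)$.

Define $\ell=\log\det(I-S\Xi)$ by its power series. Expanding to first order in $\Xi$, with a quadratic remainder, gives
$$\mathbb E'(\hat S-S)=\tilde O(n^{-1}\Delta^{-2}),\qquad \ell=\tilde O(n^{-1/2}\Delta^{-3/4}),\qquad \mathbb E'\ell=\tilde O(n^{-1}\Delta^{-3/2}). \tag{3.6}$$

**Comparison with pure noise.** Now take $b=b'=s$ and $b''=a=Js$ in (3.4), and subtract the same identity for $L=0$. By Lemma 3.2, the two functions $H$ differ by $\tilde O(\beta^2\omega/(n\Delta))$ on the disc about $z$. With $q=s^\top J\Sigma Q_0s$ and (3.2), we obtain
$$n\,\mathbb E's^\top(Q-Q_0)s=n\,\mathbb E'a^\top V\hat S_{22}V^\top a+\mathbb E'\,n(\hat g-\hat g_0)q+\tilde O\Big(\frac{\beta^2\omega}{n\Delta^2}\Big). \tag{3.7}$$
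By (3.6) and (2.3), replacing $\hat S$ with $S$ costs an error of the same order.

Taking determinants in $\mathcal G^{-1}=\mathcal G_0^{-1}-\mathcal U\mathcal D\mathcal U^\top$ gives
$$n(\hat g-\hat g_0)=p+\ell',\qquad p=\frac{d}{dz}\log\frac{\det(I-gK)}{\det(I-g\Sigma)}=-\operatorname{tr}S\,\mathcal U^\top\Pi_0'\,\mathcal U=O(\Delta^{-1}).$$
Let $\bar q=s^\top\Sigma J^2s$. By (3.5), $\mathbb E'(q-\bar q)=\tilde O(\beta^2/(n\Delta))$. We also have $|\bar q'|\le C\beta^2\Delta^{-1/2}$, and $q'-\bar q'=\tilde O(\beta^2\Psi/\Delta)$ by Cauchy's estimate. So (3.6) gives $\mathbb E'\ell q'=\tilde O(\beta^2/(n\Delta^2))$.

Integrate (3.7), using $\oint\ell'q=-\oint\ell q'$ and $\oint\Delta^{-2}|dz|\le C/\Delta_0$. Woodbury's formula gives $JVS_{22}V^\top J=(I-gK)^{-1}-J$, and therefore
$$\mathbb E'\oint_\Gamma n\,s^\top(Q-Q_0)s\,\frac{dz}{2\pi i}=\oint_\Gamma\Big[n\,s^\top\{(I-gK)^{-1}-J\}s+p\bar q\Big]\frac{dz}{2\pi i}+\tilde O\Big(\frac{\beta^2\omega}{n\Delta_0}\Big). \tag{3.8}$$

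**Residues.** Outside $\Gamma$ we have $|g|\le1$. Also $g$ is nonreal off the real axis and negative to the left of $\Gamma$. The only exterior poles of the right integrand are thus the points $\varphi(\kappa_k)$, $k\le k_0$, and their residues sum to $\sum_{k\le k_0}h_k$. At infinity the integrand is $n\|DV^\top s\|^2/z+O(z^{-2})$. The integral on the right of (3.8) equals
$$n\|DV^\top s\|^2-\sum_{k\le k_0}h_k .$$

In the same way, $\oint n(\hat g-\hat g_0)\,dz=\oint p\,dz=-2\pi ik_0$. All eigenvalues of $W_0$ lie inside $\Gamma$, so exactly $k_0$ eigenvalues of $W$ exceed $x_0$. The integral on the left of (3.8) is then $\mathrm{RSS}_{k_0}-\|Es\|^2$. By Lemma 3.2 it is $\tilde O(\beta\omega)$. ∎

### 3.2. The Noise and Critical Case

In Case II, the factors indexed by $\mathcal I=\{k_0+1,\dots,\hat r\}$ remain. To justify integration by parts we need a crude gap bound.

**Lemma 3.4.** *The gap $\gamma'=\hat\mu_{\hat r}^{1/2}-\hat\mu_{\hat r+1}^{1/2}$ satisfies $\mathbb E(\gamma')^{-3/2}\le n^C$, uniformly in $L$.*

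**Proposition 3.5.** *In Case II, $\mathrm{RSS}_{k_0}-\mathrm{RSS}_{\hat r}=\tilde O(\beta\omega)$, and*
$$\mathbb E'(\mathrm{RSS}_{k_0}-\mathrm{RSS}_{\hat r})=\sum_{k\in\mathcal I}h_k+\tilde O(\beta^2\omega n^{-1/3}).$$

*Proof.* Weyl's inequality gives $\hat\mu_k\ge\lambda_{k+r}(W_0)$. With Lemmas 2.2 and 3.2 and Proposition 3.3, this shows that on $\mathcal E$
$$\lambda_+-\eta_0\le\hat\mu_k\le x_0-c\eta_0,\qquad k_0<k\le\hat r+1. \tag{3.9}$$
Choose a smooth $f$ with values in $[0,1]$ that equals one on this interval, is supported in $[\lambda_+-2\eta_0,x_0]$, and has $|f'|\le C/\eta_0$. Put $P_l=\hat u_l\hat u_l^\top$ and $F=\sum_{k\le\hat r}f(\hat\mu_k)P_k$. On $\mathcal E$,
$$F=\sum_{k\in\mathcal I}P_k,\qquad \mathrm{RSS}_{k_0}-\mathrm{RSS}_{\hat r}=n(Xs)^\top FXs .$$

**Integration by parts.** Use the notation (3.3) with real vectors and with $a=J_*b$. The map $F$ is smooth off the set $\{\gamma'=0\}$. This set is semialgebraic of codimension at least two, so almost every line in a given direction avoids it.

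The derivative of $F$ is given by the divided differences of the numbers $f(\hat\mu_k)1_{k\le\hat r}$. The $(k,l)$ difference is at most $n^C(1+1/\gamma')/(1+\hat\mu_k+\hat\mu_l)$ in absolute value. Since $|\hat u_l^\top t|+|\hat u_l^\top y|\le C(\hat\mu_l^{1/2}+\|N\|)$, we get
$$|\partial_i(Fy)_i|\le n^C(1+\|N\|)^2(1+1/\gamma').$$
By Lemma 3.4 and Hölder's inequality, Stein's identity applies to $Fy$, and $\mathcal E^c$ contributes negligibly. On $\mathcal E$, the derivative formula for a spectral projector gives
$$\sum_i\partial_i(Fy)_i=\sum_{k\in\mathcal I}\Big\{a^\top\Sigma b'+\sum_{l\notin\mathcal I}\frac{t^\top(P_k+P_l)y}{\hat\mu_k-\hat\mu_l}\Big\}.$$
Define
$$e_{kl}=\frac{1_{l\notin\mathcal I}}{\hat\mu_k-\hat\mu_l}-\operatorname{Re}\frac1{z_0-\hat\mu_l},$$
where the first term is zero for $l\in\mathcal I$. Since $Na=Xb-La+t$, we have, up to a negligible error,
$$n\,\mathbb E'(Xb-La)^\top Fy=\mathbb E'\sum_{k\in\mathcal I}\Big[\operatorname{Re}H(z_0)+n\{\operatorname{Re}\hat g(z_0)-1\}\,t^\top P_ky+\sum_le_{kl}\,t^\top(P_k+P_l)y\Big]. \tag{3.10}$$

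Let $\gamma=\hat\mu_{\hat r}-\hat\mu_{\hat r+1}$, $\theta_l=\eta_0/|z_0-\hat\mu_l|^2$ and $\Theta=\sum_l\theta_lP_l=-\operatorname{Im}R(z_0)$. For $k\in\mathcal I$,
$$P_k\preceq C\eta_0\Theta,\qquad -C\theta_l\le e_{kl}\le C(1+\eta_0/\gamma)\theta_l,\qquad e_{\hat r,\hat r+1}\ge\gamma^{-1}-C\theta_{\hat r+1}. \tag{3.11}$$
The first and third bounds follow from (3.9). For the second, suppose first that $l\notin\mathcal I$ and $|\hat\mu_k-\hat\mu_l|\ge c\eta_0$, which covers all $l\le k_0$. Subtracting the two fractions gives $|e_{kl}|\le C\theta_l$. In every other case $|z_0-\hat\mu_l|\asymp\eta_0$, and the first term of $e_{kl}$ lies in $[0,1/\gamma]$.

Lemmas 2.1 and 3.2 also give
$$\hat g(z_0)-1=\tilde O(n^{-1/3}),\qquad n^{-1}\operatorname{tr}\Theta=\tilde O(n^{-1/3}). \tag{3.12}$$

**Summing over directions.** Take $b''=0$ and let $b=b'$ run through an orthonormal eigenbasis of $\Sigma$. Sum (3.10) and divide by $n$. The left side becomes
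$$\mathbb E'\sum_{k\in\mathcal I}\big(\hat\mu_k-\hat u_k^\top LJ_*X^\top\hat u_k\big).$$
By (3.2), both $DU^\top R(z_0)UD$ and $V^\top J_*Q(z_0)J_*V$ have norm at most $C\eta_0^{-1/2}$. By (3.11), $\|DU^\top\hat u_k\|^2$ and $\|V^\top J_*X^\top\hat u_k\|^2$ are then at most $C\eta_0^{1/2}$. So the left side is $|\mathcal I|\lambda_++\tilde O(n^{-1/3})$.

On the right, the terms $H(z_0)$ contribute $n^{-1}\operatorname{tr}\Sigma J_*Q(z_0)$ for each $k$. The matrix $Q-Q_0$ has rank at most $2r$ and norm at most $C/(\beta\eta_0)$. Also $\|J(z_0)-J_*\|\le C\beta\eta_0^{1/2}$. Lemma 2.2 and (2.3) therefore give
$$n^{-1}\operatorname{tr}\Sigma J_*Q(z_0)=\lambda_++\tilde O(n^{-1/3}). \tag{3.13}$$

The leading terms on the two sides cancel. Put $\pi_l=\hat u_l^\top X\Sigma J_*X^\top\hat u_l\ge0$, and note that $\pi_k\asymp\beta\hat\mu_k\asymp1$ for $k\in\mathcal I$. Using (3.12), we are left with
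$$\mathbb E'\,\frac1n\sum_{k\in\mathcal I}\sum_le_{kl}(\pi_k+\pi_l)=\tilde O(n^{-1/3}).$$
By (3.12) and the imaginary part of (3.13), $n^{-1}\sum_l\theta_l(\pi_k+\pi_l)=\tilde O(n^{-1/3})$. We may thus replace $e_{kl}$ by $e_{kl}+C\theta_l$, which makes every term nonnegative. Keeping only $(k,l)=(\hat r,\hat r+1)$ yields
$$\mathbb E'(\eta_0/\gamma)=\tilde O(1). \tag{3.14}$$

**The test direction.** Take $b=b'=s$ and $b''=a=J_*s$. The left side of (3.10) is
$$n\,\mathbb E'\{(Xs)^\top FXs-(La)^\top FLa\}.$$
For real admissible $b$, Lemmas 2.1, 2.2 and 3.2 give
$$(Xb)^\top\Theta Xb=-\operatorname{Im}b^\top Q(z_0)b=\tilde O(\beta\omega n^{-1/3}),\qquad (La)^\top\Theta La\le C\alpha^2\eta_0^{-1/2}.$$
With (3.11) and (2.3), these imply
$$n(Xs)^\top FXs=\tilde O(\beta\omega),\qquad n(La)^\top FLa=\tilde O(\beta^2\omega n^{-1/3}).$$
The first of these is the first claim of the proposition.

Since $\Sigma a/\beta$ is admissible, the Cauchy–Schwarz inequality also gives
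$$\sum_l\theta_l|t^\top P_ly|=\tilde O(\beta^2\omega n^{-1/3}),\qquad n|t^\top P_ky|=\tilde O(\beta^2\omega)\quad(k\in\mathcal I).$$
The same three lemmas give $H(z_0)=a^\top\Sigma a+\tilde O(\beta^2\omega n^{-1/3})$. Substituting into (3.10), and using (3.11), (3.12) and (3.14), we find
$$n\,\mathbb E'(Xs)^\top FXs=|\mathcal I|\,a^\top\Sigma a+\tilde O(\beta^2\omega n^{-1/3}).$$

It remains to compare $a^\top\Sigma a$ with $h_k$. For $k\in\mathcal I$ we have $\bar\kappa_k-1\le C\eta_0^{1/2}$, so the first term of $h_k$ is $a^\top\Sigma a+O(\beta^2\eta_0^{1/2})$. The second term vanishes if $\kappa_k\le1$. Otherwise
$$w_k=(\kappa_k-\Sigma)^{-1}VD^2V^\top w_k,\qquad \|D^2V^\top w_k\|=\|(\kappa_k-\Sigma)w_k\|\le C .$$
Hence $|w_k^\top s|\le C\alpha$, and the second term is $O(\eta_0^{1/2}\beta^2\omega)$. ∎

*Proof of Theorem 3.1.* We have $s^\top\Sigma s\cdot\mathrm{df}(s)=\mathbb E(\|Es\|^2-\mathrm{RSS}_{\hat r})$. Also
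$$\mathrm{RSS}_{\hat r}\le n\hat\mu_{\hat r+1}\le2n(\mu_{\hat r+1}+\|N\|^2),\qquad \mu_{\hat r+1}\le\kappa_{\hat r+1}\le1+1/\tau .$$
So $\mathcal E^c$ contributes negligibly. Apply Proposition 3.3, adding Proposition 3.5 in Case II. By (3.1) the total error is $\tilde O\{\beta^2\omega/(n^{1/3}+nd^2)\}$. Divide by $s^\top\Sigma s\asymp\beta\asymp\sqrt{n/m}$. Since $\varepsilon$ was arbitrary, the theorem follows. ∎

**Remark 3.6.** Let $\Sigma$ be diagonal and $s=e_j$. In (2.2), each superfluous factor costs $(1-\Sigma_{jj}/\kappa_*)^{-2}$ degrees of freedom, so noisier responses lose more.

The dependence on $\Sigma$ persists for strong signals, contrary to the expectation in [17, Section 7]. If $r=\hat r=1$, $V=v$ and $\mu_1\to\infty$, then $K-\kappa_1w_1w_1^\top\to(I-vv^\top)\Sigma(I-vv^\top)$. Hence
$$\overline{\mathrm{df}}(e_j)\to1+n(v^\top e_j)^2\Big(2-\frac{v^\top\Sigma v}{\Sigma_{jj}}\Big),$$
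whereas the white noise value is $1+n(v^\top e_j)^2$.

### 3.3. The White Noise Case

For $\Sigma=I$ we have $\kappa_*=1+\sqrt{m/n}$ and $\kappa_k=1+\mu_k$. Formula (2.2) becomes
$$\overline{\mathrm{df}}(s)=\sum_{k\le\hat r}\mathrm{df}_k-n\sum_{k>\hat r}\mu_k(v_k^\top s)^2,$$
where
$$\mathrm{df}_k=\begin{cases}\big(1+\frac1{\mu_k}\big)^2+n\big(1-\frac m{n\mu_k}-\frac m{n\mu_k^2}\big)(v_k^\top s)^2,&\mu_k>\sqrt{m/n},\\[4pt] \big(1+\sqrt{n/m}\big)^2-n\mu_k(v_k^\top s)^2,&\mu_k\le\sqrt{m/n}.\end{cases}$$
The first line differs from the formula of [17] by $O\{(v_k^\top s)^2\}$, which is within our error. The second line is the conjecture in [17, Remark 3.8]. Away from the threshold its error is smaller than Theorem 3.1 alone shows.

**Corollary 3.7.** *Let Assumption A hold with $\Sigma=I$, and suppose $|\mu_k\sqrt{n/m}-1|\ge\tau$ for all $k$. Then, for every $\varepsilon>0$ and large $n$,*
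$$|\mathrm{df}(s)-\overline{\mathrm{df}}(s)|\le n^\varepsilon\big(n^{-2/3}\sqrt{n/m}+\sqrt{m/n}\,\|V^\top s\|^2\big).$$

*Proof.* Normalize so that $\Sigma=\beta I$. If $\kappa_{\hat r}>1$, then $d\ge c$ and Theorem 3.1 suffices. Otherwise we are in Case II, and $k_0$ counts the factors above the threshold. If $k_0\ge1$, Theorem 3.1 with $k_0$ in place of $\hat r$ handles those factors.

For $k\in\mathcal I$, put $\xi=X^\top\hat u_k$. The point $1/g(z_0)$ is at distance at least $c$ from $\operatorname{spec}K$, so $\|S(z_0)\|\le C$ by (A.1) in the Appendix. Then (3.2) gives
$$v_j^\top Q(z_0)v_j=\{1-g(z_0)\kappa_j\}^{-1}+\tilde O(\Psi),$$
whose imaginary part is $\tilde O(n^{-1/3})$. By (3.11), $\|V^\top\xi\|^2=\tilde O(1/n)$.

The law of $X$ is invariant under orthogonal maps of $\mathbb R^m$ that fix $V$. Using this and (3.9),
$$n\mathbb E(\xi^\top s)^2=n\mathbb E(\xi^\top VV^\top s)^2+\frac{n(1-\alpha^2)}{m-r}\,\mathbb E(\hat\mu_k-\|V^\top\xi\|^2)=\frac{n\lambda_+}m+\tilde O(\alpha^2+\beta^2n^{-2/3}).$$
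By (2.3), $n\lambda_+/m=h_k$. Sum over $k\in\mathcal I$ and divide by $\beta$. ∎

At the threshold, the error bound of Theorem 3.1 is attained up to a factor $n^{2\varepsilon}$. In particular, the conjectured formula does not satisfy the remainder bound of [17] there.

**Proposition 3.8.** *Let Assumption A hold with $\Sigma=I$, $r=\hat r=1$, $V=v$ and $\mu_1=\sqrt{m/n}$. For every $\varepsilon>0$, large $n$ and unit $s\perp v$,*
$$\mathrm{df}(v)-\overline{\mathrm{df}}(v)\ge n^{2/3-\varepsilon}\sqrt{m/n},\qquad \overline{\mathrm{df}}(s)-\mathrm{df}(s)\ge n^{-1/3-\varepsilon}\sqrt{n/m}.$$

*Proof.* Normalize, and write $W=W'+xx^\top$ with $x=Xv$. The matrix $W'=W_0-Nvv^\top N^\top$ is orthogonally invariant and independent of $x$, and $\|x\|^2-1\prec n^{-1/2}$. Let $\lambda'$ be the top eigenvalue of $W'$, and put $\psi(y)=x^\top(y-W')^{-1}x$. Then
$$\psi(\hat\mu_1)=1,\qquad(\hat u_1^\top x)^2=1/|\psi'(\hat\mu_1)| .$$

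Set $y_j=\lambda_++j\eta_0$ for $j=1,2$. Interlacing, Lemma 2.2 and concentration on the sphere give $\lambda'-\lambda_+\prec n^{-2/3}$ and $\psi(y_j)-g(y_j)\prec n^{-1/3}$. So with overwhelming probability $1-\psi(y_j)\asymp\eta_0^{1/2}$. It follows that $\hat\mu_1<y_1$ and, by convexity, that $|\psi'(y_2)|\le C\eta_0^{-1/2}$.

With probability at least $1/2$, the squared projection of $x$ on the top eigenvector of $W'$ also exceeds $c/n$. In that event
$$C\eta_0^{1/2}\ge\psi(\hat\mu_1)-\psi(y_2)\ge\frac cn\Big(\frac1{\hat\mu_1-\lambda'}-\frac1{\eta_0}\Big).$$
Consequently
$$|\psi'(\hat\mu_1)|\le\Big(\frac{3\eta_0}{\hat\mu_1-\lambda'}\Big)^2|\psi'(y_2)|\le Cn^2\eta_0^{5/2},$$
and so $M:=n\mathbb E(\hat u_1^\top x)^2\ge cn^{2/3-5\varepsilon/2}$.

Now $\beta\{\mathrm{df}(v)-\overline{\mathrm{df}}(v)\}=M-O(\beta)$, which gives the first claim. For $s\perp v$, invariance gives
$$\beta\,\mathrm{df}(s)=\frac{n\mathbb E\hat\mu_1-M}{m-1},\qquad \beta\,\overline{\mathrm{df}}(s)=\frac{n\lambda_+}m .$$
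Since $\mathbb E\hat\mu_1=\lambda_++O(\eta_0)$ and $\varepsilon$ is arbitrary, the second claim follows. ∎

## 4. Agreement with the $t$ Distribution

In the regression model of [17], the numerator of the test statistic is a standardized coefficient estimate $Z$. Under the null hypothesis, $Z\sim\mathcal N(0,s^\top\Sigma s)$. It is computed from the rows removed in the reduction, so it is independent of $Y$. Allocating $\nu$ degrees of freedom to the factors gives the statistic
$$T_\nu=\frac{Z}{\{\mathrm{RSS}_{\hat r}/(n-\nu)\}^{1/2}}.$$
Let $F_k$ and $\Phi$ denote the $t_k$ and standard normal distribution functions.

**Corollary 4.1.** *Let Assumption A hold with $\omega\le1/\tau$, and let $\nu$ be deterministic with $|\nu-\overline{\mathrm{df}}(s)|\le1/\tau$. For every $\varepsilon>0$, uniformly in $x$,*
$$\mathbb P(T_\nu\le x)=F_{n-\nu}(x)+\frac{x\Phi'(x)}{2n}\{\nu-\overline{\mathrm{df}}(s)\}+O(n^{-4/3+\varepsilon}).$$

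Thus the $t$ approximation has uniform error $o(1/n)$ if and only if $\nu=\overline{\mathrm{df}}(s)+o(1)$.

*Proof.* Put
$$\Omega=\frac{\mathrm{RSS}_{\hat r}}{(n-\nu)s^\top\Sigma s},\qquad \Omega_0=\frac{\|Es\|^2}{n\,s^\top\Sigma s}\sim\frac{\chi^2_n}{n}.$$
Propositions 3.3 and 3.5 show that $\mathrm{df}(s)$ and $\nu$ are $\tilde O(1)$. With overwhelming probability, $\Omega-\Omega_0=\tilde O(n^{-1})$ and $\Omega_0-1=\tilde O(n^{-1/2})$.

The first three derivatives of $h(y)=\Phi(x\sqrt y)$ are bounded on $[1/2,2]$, uniformly in $x$. Hence
$$\mathbb P(T_\nu\le x)-F_n(x)=\mathbb E\{h(\Omega)-h(\Omega_0)\}=h'(1)\frac{\nu-\mathrm{df}(s)}{n-\nu}+\tilde O(n^{-3/2}).$$
Taylor expansion also gives $F_k(x)=h(1)+h''(1)/k+O(k^{-3/2})$, so $F_n-F_{n-\nu}=\tilde O(n^{-3/2})$. Finally, $h'(1)=x\Phi'(x)/2$, and Theorem 3.1 lets us replace $\mathrm{df}$ by $\overline{\mathrm{df}}$. ∎

## 5. Discussion

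Formula (2.2) describes the cost of estimated factors on both sides of the phase transition and inside the critical window. Its error at the threshold is determined up to a factor $n^\varepsilon$.

The proof uses normal errors, a bounded number of factors and a regular upper edge of the noise spectrum. We have not removed these conditions. Like the formula in [17], (2.2) involves population quantities, and Corollary 4.1 concerns a deterministic allocation. The effect of estimating that allocation from the data remains open.

## Appendix

*Proof of Lemma 2.1.* We use the following result of Silverstein and Choi [19]. If a real $\kappa\notin\operatorname{spec}\Sigma\cup\{0\}$ has $\varphi'(\kappa)>0$, then $\varphi(\kappa)\notin\operatorname{supp}\varrho$ and $g(\varphi(\kappa))=1/\kappa$.

This applies to $\kappa>1$ and to $\kappa\le-1$. Since
$$\lambda_+-\varphi(-1)=2+2n^{-1}\operatorname{tr}\Sigma^2(I-\Sigma^2)^{-1}\le4,$$
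the support lies in $[\lambda_+-4,\lambda_+]$.

We have $\varphi''(1)\asymp1$, and $\varphi'''$ is bounded on $|\kappa-1|\le\tau/2$. Local inversion gives $1/g=1+c'\sqrt{z-\lambda_+}+O(\Delta)$ with $c'\asymp1$. So $\varrho$ has density of order $\sqrt{\lambda_+-x}$ on $[\lambda_+-c,\lambda_+]$. It follows that $\int|z-x|^{-2}\varrho(dx)\asymp\Delta^{-1/2}$ on $\mathcal Z$, which gives the bounds on $\operatorname{Im}g$ and $g'$.

For $\operatorname{Re}z\ge\lambda_+$ we have $|g(z)|\le g(\lambda_+)=1$. The remaining bounds follow from the expansion when $\Delta$ is small, and from the integral representation otherwise. ∎

*Proof of Lemma 2.2.* Take $\Sigma$ diagonal and write $N=n^{-1/2}G\Sigma^{1/2}$, with $G$ standard Gaussian. Since $\operatorname{tr}\Sigma^2\le n$, Bernstein's inequality and a net give $\|W_0-n^{-1}(\operatorname{tr}\Sigma)I\|\le C$ with overwhelming probability. Also $1\le\lambda_+-n^{-1}\operatorname{tr}\Sigma\le2$ and $W\succeq W_0-NVV^\top N^\top$. This proves the first claim. The same lower bound holds after deleting two columns of $N$.

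**The trace.** Fix $0<\delta'<\delta/2$, and first suppose that $\eta=\operatorname{Im}z$ satisfies $n\eta\sqrt\Delta\ge n^{\delta'}$. Put
$$\mathcal P(u)=1-zu+n^{-1}\operatorname{tr}u\Sigma(I-u\Sigma)^{-1}.$$
Then $\mathcal P(g)=0$ and $\mathcal P'(g)=g/g'$, and $|\mathcal P''|\le C$ for $|u|\le1+\tau/2$. Let $\rho=c_1\min(1,\Delta)^{1/2}$ with $c_1$ small. Because $|g/g'|\asymp\Delta$ for large $\Delta$, we can choose $c_1$ independently of $\delta$ so that
$$|u-g|\le C\Delta^{-1/2}|\mathcal P(u)|\qquad\text{whenever }|u-g|\le2\rho .$$

Let $\chi$ be a smooth function of $\hat g_0$ that equals one for $|\hat g_0-g|\le\rho$, vanishes for $|\hat g_0-g|\ge2\rho$, and has gradient $O(1/\rho)$. Set
$$\tilde N=N\Sigma^{1/2},\qquad \hat J=(I-\hat g_0\Sigma)^{-1},\qquad B=n^{-3/2}\chi R_0\tilde N\hat J,\qquad \nu=\frac{\|R_0\|_F^2}{n^2}=\frac{|\operatorname{Im}\hat g_0|}{n\eta}.$$
All moments of $\|\tilde N\|$ are bounded. Meyer's inequality [16, Proposition 1.5.4] states that, for $1<p<\infty$ and with $C_p$ independent of the dimension,
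$$\|\langle G,B\rangle-\operatorname{div}B\|_{L^p}\le C_p\big\|\,\|B\|_F+\|\nabla B\|_F\big\|_{L^p}.$$

Differentiation gives
$$d(R_0\tilde N)=n^{-1/2}\{R_0\,dG\,(\Sigma+\tilde N^\top R_0\tilde N)+R_0\tilde N\,dG^\top R_0\tilde N\},\qquad \|\nabla\hat g_0\|\le2\eta^{-1}\sqrt{\nu/n}\,\|\tilde N\|.$$
The part of $\nabla B$ that comes from $\chi\hat J$ has rank at most two and norm at most $C\nu\|\tilde N\|^2/(n\eta\sqrt\Delta)$. Therefore $\|B\|_F+\|\nabla B\|_F\le C(1+\|\tilde N\|^2)(\nu+1/n)$, and
$$\langle G,B\rangle-\operatorname{div}B=\frac\chi n\operatorname{tr}\{(Q_0-I)\hat J-\hat g_0\Sigma\hat JQ_0\}+O(\nu\|\tilde N\|^2)=-\chi\mathcal P(\hat g_0)+O(\nu\|\tilde N\|^2).$$
All these terms vanish off the support of $\chi$. We conclude that
$$\|\chi\,(\hat g_0-g)\|_{L^p}\le C_p\Delta^{-1/2}\big(\|\nu1_{|\hat g_0-g|\le2\rho}\|_{L^{2p}}+n^{-1}\big).$$

In particular $\chi\,(\hat g_0-g)\prec1/(n\eta)\le Cn^{-\delta'}\rho$. When $\eta$ is a large constant, $|\hat g_0-g|\le2/\eta<\rho$. A net and continuity down vertical lines then show that $\chi=1$ throughout, with overwhelming probability.

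The last display now improves any deterministic bound $\hat g_0-g\prec\vartheta$ to $\hat g_0-g\prec(n\Delta)^{-1}+n^{-\delta'}\vartheta$. Finitely many iterations give $\hat g_0-g\prec(n\Delta)^{-1}$.

**The edge.** An eigenvalue $x\in[\lambda_++n^{-2/3+\delta},\lambda_++C]$ would force $|\operatorname{Im}\hat g_0(x+in^{-2/3})|\ge n^{-1/3}$. The bound just proved excludes this.

Next put $\eta_j=n^{-2/3+j\delta}$ for $j=1,2$. If fewer than $k$ eigenvalues exceeded $\lambda_+-\eta_2$, then
$$|\operatorname{Im}\hat g_0(\lambda_++i\eta_1)|\le\frac k{n\eta_1}+\frac{2\eta_1}{\eta_2}|\operatorname{Im}\hat g_0(\lambda_++i\eta_2)|=o(\eta_1^{1/2}),$$
which is also excluded. As $\delta$ is arbitrary, $\lambda_k(W_0)-\lambda_+\prec n^{-2/3}$.

Hence, with overwhelming probability, $\operatorname{dist}(z,\operatorname{spec}W_0)\ge c\Delta$ on $\mathcal Z$. For $\eta\ge0$, comparison with the point $z+i\Delta$ gives
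$$\|R_0\|_F^2\le Cn\Delta^{-1/2}=Cn^2\Psi^2 .$$
So $|\hat g_0'-g'|\le C\Delta^{-1/2}$. Integrating over a vertical distance of order $n^{\delta'-1}\Delta^{-1/2}$, with $\delta'$ arbitrarily small, extends the trace bound to $\eta\ge0$. Conjugation covers $\eta<0$.

**Bilinear forms.** Orthogonal invariance gives $x^\top(R_0-\hat g_0)x'\prec\|R_0\|_F/n\prec\Psi$.

Let $N_A$ consist of two columns of $N$, and let $R^A$ be the resolvent with these columns deleted. The corresponding $2\times2$ block of $Q_0$ is $(I-N_A^\top R^AN_A)^{-1}$. The matrix $R^A$ is independent of $N_A$, and $R^A-R_0$ has rank at most two and norm $O(1/\Delta)$. The Hanson–Wright inequality therefore gives $\max_{ij}|(Q_0-J)_{ij}|\prec\beta\Psi$.

The law of $Q_0$ is invariant under conjugation by a diagonal matrix of independent signs. Applying Hanson–Wright to these signs gives $b^\top(Q_0-J)b'\prec\beta\Psi$.

Finally, for real $b$,
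$$\|R_0Nb\|^2\le C\Delta^{-1}|\operatorname{Im}b^\top Q_0(z+i\Delta)b|\prec\beta\Delta^{-1/2}.$$
The vector $R_0Nb$ is orthogonally invariant, so $x^\top R_0Nb\prec\beta^{1/2}\Psi$. ∎

*Proof of Lemma 3.2.* The matrix $\Pi=(\Pi_0^{-1}-\mathcal U\mathcal D\mathcal U^\top)^{-1}$ has blocks
$$\Pi_{22}=(I-gK)^{-1},\qquad \Pi_{12}=gL\Pi_{22},\qquad \Pi_{11}=gI+g^2L\Pi_{22}L^\top .$$
We have $L^\top L\preceq K$ and $\mathcal US\mathcal U^\top=\Pi_0^{-1}(\Pi-\Pi_0)\Pi_0^{-1}$. So, whatever the size of $D$,
$$\|S\|\le C+C\max_k\frac{1+\kappa_k}{|1/g-\kappa_k|}\le C+\frac{C}{\operatorname{dist}(1/g,\operatorname{spec}K)}. \tag{A.1}$$

We claim this distance is at least $c\sqrt\Delta$ on $\mathcal N$. On the two sides of $\Gamma$ that meet at $x_0$, Lemma 2.1 gives
$$|1/g-\kappa_0|\le C|z-x_0|\Delta^{-1/2}\le C|\operatorname{Im}(1/g)| .$$
By (3.1), the distance is then at least $c(\Delta_0^{1/2}+|z-x_0|\Delta^{-1/2})\ge c\sqrt\Delta$. On the horizontal sides and at $z_0$ we have $|\operatorname{Im}(1/g)|\ge c\sqrt\Delta$. On the left side, $\operatorname{Re}(1/g)\le-c$. The bound on $g'$ extends the claim to the discs.

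Now $\|S\Xi\|\prec n^{-1/2}\Delta^{-3/4}\le Cn^{-3\varepsilon/4}$. So $\|\hat S\|\le2\|S\|$, and by (3.2) the resolvent $R$ has no pole in $\mathcal N$. After halving the radii of the discs, $R-R_0$ has norm $O(1/\Delta)$. Its rank is at most $2r$, which gives the bound on $\hat g$.

For admissible $b$, Lemma 2.2 gives
$$\|\mathcal U^\top\mathcal G_0(0,b)\|^2\prec\alpha^2+\beta\Psi^2\le C\beta\omega\Psi^2,$$
and $\|V^\top b\|^2$ obeys the same bound. The remaining estimates follow from the first two identities in (3.2), because $\Psi^2\Delta^{-1/2}=1/(n\Delta)$. ∎

*Proof of Lemma 3.4.* Let $\sigma_i$ be the singular values of $X$. The singular value decomposition has Jacobian proportional to $\prod_{i<j}(\sigma_i^2-\sigma_j^2)\prod_i\sigma_i^{|m-n|}$.

Condition on the singular vectors, on $\sigma_l$ for $l>\hat r$, and on $\sigma_k-\sigma_{\hat r}$ for $k<\hat r$. Every factor of the Jacobian is then nondecreasing in $\gamma'$, and one factor is $\gamma'$ itself. The conditional density $p(u)$ of $\gamma'$ vanishes at zero, has Gaussian decay, and satisfies
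$$p'(u)/p(u)\ge u^{-1}-n\hat r\|\Sigma^{-1}\|\,\|N\| .$$
For $t>0$, integrate the derivative of $(u+t)^{-1/2}p(u)$ over $(0,\infty)$ and remove the conditioning. This gives
$$\tfrac12\,\mathbb E(\gamma'+t)^{-3/2}\le n\hat r\|\Sigma^{-1}\|\,\mathbb E\{\|N\|(\gamma'+t)^{-1/2}\}\le n^C\{\mathbb E(\gamma'+t)^{-3/2}\}^{1/3}.$$
Rearrange and let $t\downarrow0$. ∎
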